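# How many nonrespondents must be followed up? Regression and classification with NMAR responses when the selection model may be wrong

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62G08; secondary 62D10, 62L05

**Keywords:** Regression, Missing data, Follow-up, Sequential design, Minimax rate, Margin

**Abstract.** Suppose that the responses in a nonparametric regression are missing by an arbitrary unknown mechanism, and that any missing value can be recovered by a follow-up. We assume bounded responses, a design density bounded above and below on $[0,1]^d$, and known Hölder smoothness $\beta$. We construct a sequential follow-up procedure that attains the complete-data minimax rate in $L_p$ under every mechanism. If the Kim–Yu selection model happens to hold, with smooth and nondegenerate nuisance functions, the expected number of follow-ups is at most of order $n^{2\beta/(2\beta+d)}$ for $1\le p<2$, $n^{2\beta/(2\beta+d)}\log n$ for $p=2$, and $n^{p\beta/(p\beta+d)}$ for $2<p<\infty$. No procedure with the same guarantee improves these orders, and randomly chosen follow-ups are worse by a power of $n$. We also find the exact order for classification when $\beta\le1$ and the margin exponent $\alpha$ satisfies $\alpha\beta\le1$ and $\alpha\beta<d$.

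## 1. Introduction

When responses are not missing at random (NMAR), the observed data do not determine the regression function. The usual remedies are to model the missingness and to go back to some of the nonrespondents. This paper determines how much of the second remedy is needed when the first cannot be trusted.

Let $(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, be iid copies of $(X,Y,\Delta)$, where $Y$ is observed only if $\Delta=1$. The target is $m(x)=E(Y\mid X=x)$. A widely used selection model is

$$P(\Delta=1\mid X=x,Y=y)=\big[1+e^{g(x)}\varphi^*(y)\big]^{-1},\tag{1}$$

with $g$ unknown. Kim and Yu (2011) took $\varphi^*(y)=e^{\gamma^*y}$ and estimated $\gamma^*$ from a follow-up subsample, a device that goes back to Hansen and Hurwitz (1946).

Mojirsheibani and Khudaverdyan (2024) let $\varphi^*$ range over a totally bounded class. They studied the $L_p$ convergence of a kernel estimator, and of the associated classifier, when a vanishing random fraction of the nonrespondents is followed up; see also Mojirsheibani et al. (2022). Their Remark 2 notes that the rates obtained fall short of those for complete data. Their guarantees also depend on (1). If (1) is false, an estimator built on it can converge to the wrong curve.

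We therefore ask for a procedure that attains the complete-data rate *whatever the missingness mechanism is*, and that makes as few follow-ups as possible when (1) is true. The selection model then affects the cost of the study but not the accuracy guarantee.

We solve this problem for bounded responses, a design density bounded above and below, and a $\beta$-Hölder regression function. At smooth, nondegenerate distributions in the Kim–Yu model, the optimal expected number of follow-ups under $L_p$ loss has the exact order

$$k_n=\begin{cases}n^{2\beta/(2\beta+d)},&1\le p<2,\\ n^{2\beta/(2\beta+d)}\log n,&p=2,\\ n^{p\beta/(p\beta+d)},&2<p<\infty.\end{cases}\tag{2}$$

In every case $k_n/n\to0$. For $p<2$, $k_n$ is only the sample size needed to estimate a single mean to the target accuracy. These savings require a designed follow-up. For example, with $\beta=1$ and $d=p=2$, the optimal order is $\sqrt n\log n$, whereas a random follow-up needs at least order $n^{3/4}$. We obtain a corresponding result for classification, where the transition occurs at margin exponent one.

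Several earlier ideas are relevant. Levis et al. (2022) use double sampling to estimate treatment effects without assuming missingness at random. Noonan et al. (2022) design a follow-up sample for a parametric test of that assumption. Testing a proposed answer before paying for full estimation is familiar from learning with advice (Bhattacharyya et al., 2025).

Our check of a fitted curve combines Wald's (1947) sequential tests with Levin's multiscale allocation of effort (see Goldreich, 2017). Its closest antecedent is in Chen et al. (2017), who show that randomized, nonuniform sampling of bandit arms tests the Euclidean norm of a mean vector far more cheaply than uniform sampling. Related sequential methods for mixtures of coins appear in Jamieson et al. (2016) and Lee and Valiant (2021). Our single-scale lower bound is of the type used by Castro (2014), and the bound for random follow-up uses Ingster's method (Ingster and Suslina, 2003). The logarithm in (2) requires a further argument that sums information over scales.

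Section 2 gives the procedure and the results for regression. Section 3 treats classification, and Section 4 discusses limitations. The proofs are in the Supplementary material at the end.

## 2. Main results

### 2.1. The proposed estimator

Fix $\beta,L>0$, $B\ge4$ and $p\in[1,\infty)$, all known. Put $\ell=\lceil\beta\rceil-1$ and let $\|\cdot\|$ be the maximum norm. Let $\Sigma(L)$ be the set of $\ell$ times continuously differentiable functions $f$ on $[0,1]^d$ such that
$$|f(x')-T_xf(x')|\le L\|x'-x\|^\beta\quad\text{for all }x,x',$$
where $T_xf$ is the Taylor polynomial of degree $\ell$ at $x$.

**Assumption (A).** The law $\mu$ of $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$. Also, $|Y|\le1$ and $m\in\Sigma(L)$.

Let $\mathcal P$ be the set of laws of $(X,Y,\Delta)$ satisfying (A). Nothing is assumed about $\Delta$, not even a positive response probability. With complete data the minimax $L_p$ rate is (Stone, 1982)
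$$r=n^{-\beta/(2\beta+d)}.$$

**Definition.** A *follow-up procedure* first sees $(X_i,\Delta_i,\Delta_iY_i)$, $i\le n$. It then contacts nonrespondents one at a time and learns their responses. The choice of whom to contact, the decision to stop, and the final estimate may depend on everything seen so far and on external randomization. The number of distinct nonrespondents contacted is denoted by $K$.

Our procedure has five ingredients.

*The complete-data estimator.* Partition $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$. Let $U_Q$ be a vector of basis polynomials of degree at most $\ell$, orthonormal for the uniform distribution on $Q$. For $x\in Q$ put

$$\Gamma_Q=\frac1{nh^d}\sum_{X_i\in Q}U_Q(X_i)U_Q(X_i)^\top,\qquad w_i(x)=\frac{U_Q(x)^\top\Gamma_Q^{-1}U_Q(X_i)}{nh^d}\,1\{X_i\in Q\}.$$

Then $m_n(x)=\sum_iw_i(x)Y_i$ is the piecewise polynomial estimator that could be computed if everyone had responded.

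Let $\Omega_n$ be the observable event that every cube contains at most $2Bnh^d$ design points and every $\Gamma_Q$ has smallest eigenvalue at least $1/(2B)$. Outside $\Omega_n$ we contact nobody and report the zero function. On $\Omega_n$ we have $\sum_i|w_i(x)|\le W$ for a known constant $W\ge1$.

*Draws.* A *draw at $x$* selects an index $I$ with probability proportional to $|w_I(x)|$, contacts that unit if $Y_I$ is still unknown, and returns
$$Z=\operatorname{sgn}(w_I(x))\,Y_I\sum_i|w_i(x)|.$$
Draws are made with replacement. Given the full sample, including its unseen responses, repeated draws at $x$ are iid, are bounded by $W$, and have mean $m_n(x)$.

*Candidates.* Let $\mathcal F$ be a class of functions $\varphi:[-1,1]\to[1/B,B]$. Following Mojirsheibani and Khudaverdyan (2024), define for $k=1,2$
$$\eta_k(x)=E[\Delta Y^{2-k}\mid X=x],\qquad\psi_k(x;\varphi)=E[\Delta Y^{2-k}\varphi(Y)\mid X=x],$$
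and

$$m(x;\varphi)=\eta_1(x)+\{1-\eta_2(x)\}\frac{\psi_1(x;\varphi)}{\psi_2(x;\varphi)}.\tag{3}$$

Under (1), $E[(1-\Delta)Y^{2-k}\mid X=x]=e^{g(x)}\psi_k(x;\varphi^*)$, so $m=m(\cdot\,;\varphi^*)$.

To obtain $\hat m(x;\varphi)$, estimate the four conditional expectations in (3) with the weights $w_i(x)$, replace the denominator by its maximum with $B^{-2}$, and clip the result to $[-1,1]$. This needs no follow-up. Put
$$b=r^{p\beta/(p\beta+d)},$$
and call a function $u$ *admissible* if $\|u-v\|_\infty<b$ for some $v\in\Sigma(L)$.

To choose $\varphi$, take independent uniform points $x_t$ and one draw $Z_t$ at each. Use one of two rules.

- **(F1)** For $\mathcal F_{\exp}=\{e^{\gamma y}:|\gamma|\le\log B\}$, minimize $|\int\hat m(x;\varphi)\,dx-\bar Z|$, where $\bar Z$ is the mean of the draws.
- **(F2)** For a totally bounded $\mathcal F$, let $\mathcal F_r\subset\mathcal F$ be a finite $r$-cover in the supremum norm. Minimize $\sum_t\{Z_t-\hat m(x_t;\varphi)\}^2$ over those $\varphi\in\mathcal F_r$ for which $\hat m(\cdot\,;\varphi)$ is admissible.

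The *candidate* is $u=\hat m(\cdot\,;\hat\varphi)$. If (F2) has no admissible choice, take $u=0$.

*Probes.* Let $\mathcal A=\{2^ir:i=0,1,\dots\}\cap(0,1]$. A *probe* of $u$ at a point $x$, with height $a\in\mathcal A$ and sign $\sigma=\pm1$, makes successive draws at $x$ and tracks

$$S_t=\sum_{i=1}^t\big\{\sigma(Z_i-u(x))-a\big\}.$$

It stops as soon as $S_t\le-W^2/a$. If this has not happened after $\lceil r^{-2}\rceil$ draws, it stops and raises an *alarm*.

*Audits.* Put

$$\nu_a(x)=n_a=(a/r)^p\,1\{a\le b\}.\tag{4}$$

An *audit of level $j$* generates, independently for each $a$ and $\sigma$, a Poisson process on $[0,1]^d$ with intensity $2^j\nu_a(x)$. It runs the corresponding probe at every point. Fix a constant $H\ge1$. The candidate *passes* if it is admissible, there are at most $H2^j$ alarms, and the audit needs at most $H2^jk_n$ draws. The audit is abandoned if it would exceed this budget.

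The intensities have a simple explanation. An error of height $a$ matters only if it covers a volume of about $(r/a)^p$, and a probe for it normally costs about $a^{-2}$ draws. Smoothness forces such an error to cover a volume of at least about $a^{d/\beta}$, so heights above $b$ need no separate search. Summing a geometric series gives

$$\sum_{a\in\mathcal A}n_aa^{-2}\asymp k_n.\tag{5}$$

**The procedure.** For $j=1,2,\dots$, as long as $2^jk_n\le n$:

1. Fit a candidate from $\lceil2^jk_n\rceil$ fresh draws.
2. Give it an audit of level $j$, again with fresh draws.
3. If it passes, stop and report it.

If no candidate passes, contact all remaining nonrespondents and report $m_n$, clipped to $[-1,1]$. Denote the reported function by $\tilde m$.

### 2.2. How good is $\tilde m$, and what does it cost?

Below, $c$ and $C$ are positive constants that may depend on fixed parameters such as $\beta,d,L,B,p,H$. They do not depend on $n$ or on the distribution. All statements are for $n$ large enough, uniformly over the distributions concerned.

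The first result makes no use of the selection model.

**Theorem 1.** *For either fitting rule, every $H\ge1$ and every $s\ge1$,*
$$\sup_{P\in\mathcal P}E_P\Big(\int|\tilde m-m|^p\,d\mu\Big)^s\le C_s\,r^{ps}.$$

Taking $s$ large and applying the Borel–Cantelli lemma also gives $\int|\tilde m-m|^pd\mu\to0$ almost surely, under every mechanism.

The selection model enters in the bound on $K$. The following conditions are required at every $x$, for some version of the conditional law.

**Assumption (B).** Model (1) holds with $\varphi^*\in\mathcal F$, and $\eta_2\ge1/B$. The functions $\eta_k$ and $\psi_k(\cdot\,;\varphi)$ belong to $\Sigma(BL)$ for $k=1,2$ and all $\varphi\in\mathcal F$.

**Assumption (C).** $P(\Delta=0\mid X=x)\operatorname{Var}(Y\mid X=x,\Delta=0)\ge1/B$.

**Theorem 2.** *Let $H$ be a sufficiently large constant.*

*(i) If $\mathcal F=\mathcal F_{\exp}$, rule (F1) is used, and (A)–(C) hold, then $E_PK\le Ck_n$.*

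*(ii) If $p=2$, $\mathcal F$ is totally bounded, rule (F2) is used, and (A) and (B) hold, then*
$$E_PK\le C\,n^{2\beta/(2\beta+d)}\big(\log n+\log|\mathcal F_r|\big).$$

If $\mathcal F$ is Lipschitz in a bounded finite-dimensional parameter, the cover can be chosen so that the bound in (ii) is again $Ck_n$.

### 2.3. Can fewer follow-ups suffice?

Call a follow-up procedure with output $\hat m$ *$C_*$-valid* if

$$\sup_{P\in\mathcal P}E_P\int|\hat m-m|^p\,d\mu\le C_*r^p.\tag{6}$$

The next bound holds at each individual distribution. It therefore applies even to a procedure tailored to that distribution.

**Theorem 3.** *Let $P_0\in\mathcal P$ satisfy (C) and have its regression function in $\Sigma(L/2)$. Every $C_*$-valid procedure satisfies $E_{P_0}K\ge ck_n$, where $c>0$ depends only on $C_*,\beta,d,L,B,p$.*

Let $\mathcal W$ be the set of laws satisfying (A)–(C) with $\mathcal F=\mathcal F_{\exp}$. It contains laws covered by Theorem 3. For example, take $X$ uniform, $Y$ a fair sign and $\Delta$ a fair coin, all independent. Theorems 1–3 thus give the exact order.

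**Corollary 1.** *For every sufficiently large constant $C_*$,*
$$\inf_{C_*\text{-valid procedures}}\ \sup_{P\in\mathcal W}E_PK\asymp k_n.$$

Say that a procedure uses *random follow-up* if it contacts the nonrespondents in the order given by a uniform random permutation of the sample, independent of the data. Its stopping rule and its estimator are unrestricted. This includes the Bernoulli subsampling of Mojirsheibani and Khudaverdyan (2024).

**Theorem 4.** *Let $P_0$ be as in Theorem 3. Every $C_*$-valid procedure that uses random follow-up satisfies*
$$E_{P_0}K\ge c\max\Big\{n^{(4\beta+d)/(4\beta+2d)},\ n^{2p\beta/(2p\beta+d)}\Big\}.$$

**Remark 1 (The value of design).** For every $\beta$, $d$ and $p$, this bound exceeds $k_n$ by a power of $n$. For $p=2$, the optimal follow-up fraction has order $n^{-d/(2\beta+d)}\log n$. Random follow-up needs a fraction of at least order $n^{-d/(4\beta+2d)}$, roughly the square root of the optimal one.

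## 3. Applications to classification with possibly missing labels

Now let $Y\in\{-1,1\}$. The Bayes classifier is $G_{\rm B}=\operatorname{sgn}m$, with $\operatorname{sgn}0=1$. The excess risk of a classifier $G$ is
$$\mathcal E_P(G)=P\{G(X)\ne Y\}-P\{G_{\rm B}(X)\ne Y\}=\int_{\{G\ne G_{\rm B}\}}|m|\,d\mu.$$

**Assumption (D) [Margin condition].** $\mu\{0<|m|\le t\}\le C_0t^\alpha$ for all $t>0$.

We take $\alpha$ and $C_0$ as known, and assume

$$0<\beta\le1,\qquad\alpha>0,\qquad\alpha\beta\le1,\qquad\alpha\beta<d.\tag{7}$$

The complete-data rate of Audibert and Tsybakov (2007) is $r^{1+\alpha}$. The condition $\alpha\beta\le1$ is the usual one that allows $m$ to change sign inside the support of $\mu$.

Let $\mathcal P_\alpha$ consist of the laws with binary labels that satisfy (A) and (D). Let $\mathcal W_\alpha$ consist of the laws in $\mathcal P_\alpha\cap\mathcal W$ with $\mu\{m=0\}=0$. With two labels, every positive $\varphi$ is proportional to an exponential, so the exponential form is no restriction.

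We run the procedure of Section 2.1 with rule (F1) and three changes. First, take $b=r^{(1+\alpha)\beta/(\beta+d)}$. Second, replace (4) by

$$\nu_a(x)=\frac a{r^{1+\alpha}}\Big(1\wedge\frac ba\Big)^{d/\beta}1\{|u(x)|\le8a\},\qquad n_a=\Big(\frac ar\Big)^{1+\alpha}\Big(1\wedge\frac ba\Big)^{d/\beta}.\tag{8}$$

Thus small errors are sought only where the candidate is close to zero. Third, replace $k_n$ by

$$k_n^{\rm cl}=\begin{cases}r^{-2},&\alpha<1,\\ r^{-2}\log n,&\alpha=1,\\ r^{-2-(\alpha-1)(d-\alpha\beta)/(\beta+d)},&\alpha>1.\end{cases}$$

Relation (5) continues to hold with $k_n^{\rm cl}$. Put $\tilde G=\operatorname{sgn}\tilde m$.

**Theorem 5.** *Assume (7), and let $H$ be a sufficiently large constant.*

*(i) $\sup_{P\in\mathcal P_\alpha}E_P\,\mathcal E_P(\tilde G)\le Cr^{1+\alpha}$.*

*(ii) $\sup_{P\in\mathcal W_\alpha}E_PK\le Ck_n^{\rm cl}$.*

*(iii) If $C_0$ is large enough in terms of $\alpha,\beta,d,L$, there is a fixed $P_0\in\mathcal W_\alpha$ with the following property. Every follow-up procedure whose expected excess risk is at most $C_*r^{1+\alpha}$ throughout $\mathcal P_\alpha$ satisfies $E_{P_0}K\ge ck_n^{\rm cl}$, where $c>0$ may depend on $C_*$.*

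For a Lipschitz regression function with $\alpha=1$ and $d\ge2$, the optimal number of follow-ups is therefore of order $n^{2/(2+d)}\log n$.

## 4. Discussion

When the Kim–Yu model holds in the regular form considered here, a vanishing follow-up fraction is enough both to fit it and to verify the result at the complete-data rate. Corollary 1 and Theorem 5 give the exact order of the number of contacts needed. Theorem 4 shows that, in regression, random subsampling cannot achieve it.

As in Mojirsheibani and Khudaverdyan (2024), every contacted unit is assumed to answer. The smoothness and margin parameters are taken as known. When the working model is false, the accuracy guarantee remains, but the procedure may contact every nonrespondent. We have not determined the optimal cost under partial misspecification. Finally, the results concern orders of magnitude, and the constants have not been tuned for small samples.

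## Supplementary material: proofs

Write $P^*$ and $E^*$ for probability and expectation given the full sample. Unless $\mu$ is shown, integrals and $L_p$ norms are with respect to Lebesgue measure on $[0,1]^d$. By (A), the two measures agree up to a factor $B$. In both Sections 2 and 3, $b\to0$ and $b/r$ is a positive power of $n$.

### S.1. Preliminary lemmas

**Lemma 1.** *Under (A), $P(\Omega_n^c)\le Ch^{-d}e^{-cnh^d}$. Given any design in $\Omega_n$, there are independent variables $\Xi_Q\ge1$, with conditional moments $E\exp(c\,\Xi_Q^2)\le C$, that have the following properties. Here $\Xi(x)=\Xi_Q$ for $x\in Q$.*

*(i) $|m_n-m|\le r\Xi$.*

*(ii) Under (B), $|\hat m(\cdot\,;\varphi)-m(\cdot\,;\varphi)|\le r\Xi$ for $\varphi=\varphi^*$. If $\mathcal F=\mathcal F_{\exp}$, this holds for all $\varphi\in\mathcal F$ simultaneously.*

*(iii) The event $\mathcal G=\Omega_n\cap\{\max_Q\Xi_Q\le\log n,\ \int\Xi^p\le C\}$ has probability at least $1-C/n$.*

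*Proof.* The smallest eigenvalue of $E\Gamma_Q$ is at least $1/B$, and $U_Q$ is bounded on $Q$ by a constant. Bernstein's inequality for the cell counts and the entries of $\Gamma_Q$ gives the bound on $P(\Omega_n^c)$.

Fix a design in $\Omega_n$. The weights reproduce polynomials of degree $\ell$. Hence, for $f\in\Sigma(BL)$,
$$\Big|\sum_iw_i(x)f(X_i)-f(x)\Big|\le WBLh^\beta\le Cr.$$
Let $V_i$ be a function of $(Y_i,\Delta_i)$ with $|V_i|\le1$, and put $V_i^\circ=V_i-E(V_i\mid X_i)$. Then
$$\sup_{x\in Q}\Big|\sum_iw_i(x)V_i^\circ\Big|\le\frac C{nh^d}\Big\|\sum_{X_i\in Q}U_Q(X_i)V_i^\circ\Big\|.$$
By Hoeffding's inequality, the right side has sub-Gaussian norm at most $C(nh^d)^{-1/2}\le Cr$. It involves only observations in $Q$, which gives independence across cubes. Taking $V_i=Y_i$ proves (i).

The same bounds apply to the four estimated functions in (3). For $\mathcal F_{\exp}$, expand $e^{\gamma Y}$ in powers of $Y$ and use the triangle inequality for the sub-Gaussian norm. The supremum over $\gamma$ of the stochastic error then has norm at most $Cr\sum_l(\log B)^l/l!=CBr$. Since $\psi_2\ge B^{-2}$ and $|m(\cdot\,;\varphi)|\le1$, the error of $\hat m(\cdot\,;\varphi)$ is at most a constant times the sum of the four errors. Define $r\Xi_Q$ as $r$ plus the sum of the resulting bounds on $Q$. This proves (ii).

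Finally, $P(\max_Q\Xi_Q>\log n)\le Ch^{-d}e^{-c\log^2n}$. Hoeffding's inequality for the average of the $h^{-d}$ variables $(\Xi_Q\wedge\log n)^p$ gives (iii). ∎

**Lemma 2.** *If $f\in\Sigma(2L)$ and $A=\|f\|_\infty\le3$, then $\operatorname{vol}\{|f|\ge A/4\}\ge cA^{d/\beta}$.*

*Proof.* Assume $A>0$ and let $|f(x_0)|=A$. Put $\kappa=\min\{1/3,1/(8L)\}$. Take a cube in $[0,1]^d$ that contains $x_0$ and has side $\delta=(\kappa A)^{1/\beta}$. On this cube, $|f-T_{x_0}f|\le A/4$, and the maximum $A'$ of $|T_{x_0}f|$ is at least $A$. By equivalence of norms on polynomials, the gradient of $T_{x_0}f$ is at most $CA'/\delta$ there. So $|T_{x_0}f|\ge A/2$ on a subset of volume at least $c\delta^d$. ∎

The next lemma applies to both (4) and (8), with $k_n$ read as $k_n^{\rm cl}$ in the second case. Define
$$D(u)=\sum_a\int\nu_a\,1\{|u-m_n|\ge2a\},\qquad\bar D(u)=\sum_a\int\nu_a\,1\{|u-m_n|>a/2\}.$$
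Let $D^\dagger$ be the value of $D$ at the accepted candidate, or $0$ if there is none. Call $u$ *$C_1$-good* if it is admissible, $\bar D(u)\le C_1$, and $\int\nu_a\le C_1n_a$ for all $a$.

**Lemma 3.** *Fix a full sample in $\Omega_n$.*

*(i) $P^*(D^\dagger>t)\le2e^{-t/4}$ for all $t\ge8H$.*

*(ii) Suppose that in every round $j\ge j_0$ the candidate is $C_1$-good with $P^*$-probability at least $7/8$. If $H$ is large enough in terms of $C_1$, then $E^*K\le C2^{j_0}k_n$.*

*Proof.* Consider one probe, and put $\theta=\sigma\{m_n(x)-u(x)\}$. The increments of $S_t$ are iid, have mean $\theta-a$, and lie in an interval of length $2W$.

If $\theta\ge2a$, Hoeffding's lemma shows that $\exp(-2aS_t/W^2)$ is a supermartingale. The walk therefore ever reaches $-W^2/a$ with probability at most $e^{-2}$. So an alarm has probability at least $1/2$.

If $\theta\le a/2$, Hoeffding's lemma with exponent $a/(2W^2)$ gives
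$$P^*(S_t>-W^2/a)\le e^{1/2}\exp\{-ta^2/(8W^2)\}.$$
The probe then uses at most $Ca^{-2}$ draws on average, and raises an alarm with probability at most $Ce^{-ca^2/r^2}$.

(i) Imagine each audit run to completion, without its budget. Given the candidate $u$ of round $j$, the number $N$ of alarms is Poisson with mean at least $2^jD(u)/2$. The probability of passing is thus at most
$$e^{H2^j}E^*(e^{-N}\mid u)\le\exp\{-2^j(D(u)/4-H)\}.$$
For $t\ge8H$, it follows that $P^*(D^\dagger>t)\le\sum_{j\ge1}e^{-2^jt/8}\le2e^{-t/4}$.

(ii) Let $u$ be $C_1$-good. Since $n_a$ is at most a fixed power of $a/r$, the expected number of alarms is at most
$$C2^j\Big\{\bar D(u)+C_1\sum_an_ae^{-ca^2/r^2}\Big\}\le CC_12^j.$$
By (5) and $k_n\ge r^{-2}$, the expected number of draws is at most
$$C2^j\Big\{r^{-2}\bar D(u)+C_1\sum_an_aa^{-2}\Big\}\le CC_12^jk_n.$$
These constants do not depend on $H$. By Markov's inequality, $u$ passes with probability at least $7/8$ when $H$ is large.

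The rounds are independent under $P^*$, and each round $j\ge j_0$ ends the procedure with probability at least $3/4$. Round $j$ costs at most $(H+2)2^jk_n$ contacts. The final census can be counted as one more round, because it occurs at the first $j$ with $2^jk_n>n$. Hence
$$E^*K\le(H+2)k_n\sum_{j\ge1}2^j4^{-(j-j_0)_+}\le C2^{j_0}k_n.\qquad∎$$

**Lemma 4.** *Assume (A)–(C) with $\mathcal F=\mathcal F_{\exp}$, and fix a full sample in $\mathcal G$. In each round, with $P^*$-probability at least $7/8$, the candidate given by (F1) is admissible and satisfies*

$$|u-m|\vee|u-m_n|\le C_2r\Xi\tag{S1}$$

*for a constant $C_2$ that does not depend on $H$.*

*Proof.* Write $m_\gamma$ for (3) with $\varphi(y)=e^{\gamma y}$. Differentiation gives
$$\partial_\gamma m_\gamma(x)=\{1-\eta_2(x)\}\operatorname{Var}_{\gamma,x}(Y),$$
where the variance is under the respondents' conditional law tilted by $e^{\gamma y}$. At $\gamma^*$ this is the nonrespondents' law. The density of any one of these tilted laws with respect to another is at least $B^{-4}$. So (C) gives $B^{-5}\le\partial_\gamma m_\gamma\le1$.

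The fit uses at least $r^{-2}$ draws. By Chebyshev's inequality, $|\bar Z-\int m_n|\le3Wr$ with probability at least $7/8$. On $\mathcal G$ we have $\int\Xi\le C$. Lemma 1 and the definition of $\hat\gamma$ then give $|\int(m_{\hat\gamma}-m_{\gamma^*})|\le Cr$.

The derivative bounds imply $\|m_{\hat\gamma}-m\|_\infty\le|\hat\gamma-\gamma^*|\le Cr$. With Lemma 1 this proves (S1). Admissibility follows from $m\in\Sigma(L)$ and $C_2r\log n<b$. ∎

### S.2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Lemma 1 handles both $\Omega_n^c$ and the case where no candidate passes. Suppose that $u$ is accepted.

At a point where $|u-m_n|\ge2r$, take the largest $a\in\mathcal A$ with $a\le b\wedge(|u-m_n|/2)$. It is at least $(|u-m_n|\wedge b)/4$. Therefore
$$\int(|u-m_n|\wedge b)^p\le(4r)^p(1+D^\dagger),$$
and so
$$\Theta:=r^{-p}\int(|u-m|\wedge b)^p\le C\Big(1+D^\dagger+\int\Xi^p\Big).$$
By Lemma 1, Jensen's inequality and Lemma 3(i), every moment of the right side is bounded uniformly over $\mathcal P$.

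It remains to remove the truncation at $b$. Choose $v\in\Sigma(L)$ with $\|u-v\|_\infty<b$, and put $A=\|v-m\|_\infty\le3$. If $A\ge8b$, Lemma 2 shows that $|u-m|\ge b$ on a set of volume at least $cA^{d/\beta}$. Since $b^{p+d/\beta}=r^p$, this gives $\Theta\ge c(A/b)^{d/\beta}$. In all cases, then, $\|u-m\|_\infty\le Cb(1+\Theta)^{\beta/d}$. Consequently
$$\int|u-m|^p\le r^p\,\Theta\,\big(1\vee\|u-m\|_\infty/b\big)^p\le Cr^p(1+\Theta)^{1+p\beta/d}.$$
Taking $s$th moments completes the proof. ∎

**Proof of Theorem 2.** Since $K\le n$, the complement of $\mathcal G$ contributes at most $C$ to $EK$. Fix a full sample in $\mathcal G$. For the intensities (4),

$$\int\nu_a=n_a,\qquad\bar D(u)\le Cr^{-p}\int|u-m_n|^p.\tag{S2}$$

(i) By (S2) and Lemma 4, each candidate is $C_1$-good with probability at least $7/8$, for a constant $C_1$. Apply Lemma 3(ii) with $j_0=1$.

(ii) Choose $\varphi'\in\mathcal F_r$ within $r$ of $\varphi^*$. Then $|\hat m(\cdot\,;\varphi')-\hat m(\cdot\,;\varphi^*)|\le Cr$. By Lemma 1, $\hat m(\cdot\,;\varphi')$ is admissible and lies within $Cr$ of $m_n$ in $L_2$.

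We use the following standard bound (Györfi et al., 2002, Theorem 7.1). Suppose least squares on $k$ iid observations selects among $N$ fixed functions, and the functions and responses are bounded by $W$. Then the expected squared $L_2$ error is at most twice the smallest squared error among those functions, plus $CW^2(1+\log N)/k$.

Under $P^*$, the pairs $(x_t,Z_t)$ are iid with regression function $m_n$. Thus, in round $j$,
$$E^*\|u-m_n\|_2^2\le Cr^2+\frac{C(1+\log|\mathcal F_r|)}{2^jk_n}.$$
Let $j_0$ be the first $j\ge1$ with $2^jk_n\ge r^{-2}(1+\log|\mathcal F_r|)$. Markov's inequality and (S2) verify the hypothesis of Lemma 3(ii), which gives the result. ∎

### S.3. Proofs of Theorems 3 and 4

Let $P_0$ satisfy (C) and have regression function $m_0$. Put
$$\zeta(x,y)=\frac{y-E_0(Y\mid X=x,\Delta=0)}{P_0(\Delta=0\mid X=x)\operatorname{Var}_0(Y\mid X=x,\Delta=0)},$$
so that $|\zeta|\le2B$. For $\|f\|_\infty\le1/(4B)$, define $P_f$ by

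$$\frac{dP_f}{dP_0}=1+(1-\Delta)f(X)\zeta(X,Y).\tag{S3}$$

This is a probability law with regression function $m_0+f$. It gives $(X,\Delta,\Delta Y)$ the same distribution as $P_0$.

Take disjoint cubes $Q$, unrelated to those of Section 2.1, and functions $f_Q$ supported on them with $|f_Q|\le2a\le1/(4B)$. Let $f=\sum_Q\omega_Qf_Q$, where the $\omega_Q$ are independent Bernoulli($\rho$) variables. Call $Q$ *active* if $\omega_Q\ne0$. For a given procedure, let $\mathrm{KL}_a$ be the Kullback–Leibler divergence of its transcript law under $P_0$ from its transcript law under the mixture of the $P_f$.

**Lemma 5.** *(i) $\mathrm{KL}_a\le16B^2\rho a^2E_0K'$, where $K'$ is the number of contacts in the union of the cubes.*

*(ii) Suppose that $f_Q=a\phi_Q$, where $|\phi_Q|\le1$ and neither the cubes nor the $\phi_Q$ depend on $a$. Let $\rho=\rho_a=\tau/a^2$. Summing over any set of $a\in\mathcal A$ with $\rho_a\le1/4$ and $a\le1/(8B)$,*
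$$\sum_a\mathrm{KL}_a\le CB^2\tau\,E_0K.$$

*Proof.* Given the initial data, the missing responses are independent, and each contact is determined by the past and the external randomization. The likelihood ratio of the mixture to $P_0$ is therefore $\prod_Q(1-\rho+\rho\Lambda_Q)$, where
$$\Lambda_Q=\prod_{i\text{ contacted}}\{1+f_Q(X_i)\zeta(X_i,Y_i)\}.$$
Hence $\mathrm{KL}_a=-\sum_QE_0\log(1-\rho+\rho\Lambda_Q)$. Under $P_0$, the terms $f_Q(X_i)\zeta(X_i,Y_i)$, in order of contact, are martingale differences. We shall use $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$.

(i) By concavity, $-\log(1-\rho+\rho\Lambda_Q)\le-\rho\log\Lambda_Q$. Also, $-E_0\log\Lambda_Q\le(4Ba)^2E_0K_Q$, where $K_Q$ counts the contacts in $Q$. Sum over $Q$.

(ii) Let $\Lambda_Q(t)$ be the product after $t$ contacts, and let $S_Q(t)$ be the corresponding sum of the terms $\phi_Q(X_i)\zeta(X_i,Y_i)$. Both are frozen after time $K$. Put $S_Q^*=\max_t|S_Q(t)|$. This variable does not depend on $a$.

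Let $\Lambda_Q'$ be $\Lambda_Q(t)$ stopped when it first reaches or exceeds $2$. Then $\Lambda_Q'\le3$ and $E_0\Lambda_Q'=1$. By orthogonality of martingale increments,
$$E_0(\Lambda_Q'-1)^2\le16B^2a^2E_0K_Q.$$
Since $\log\Lambda_Q(t)\le aS_Q(t)$, this stopping occurs only if $aS_Q^*\ge\log2$. When it occurs, replacing $\Lambda_Q'$ by $\Lambda_Q\ge0$ increases $-\log(1-\rho+\rho\Lambda_Q')$ by at most $3\rho/(1-\rho)\le4\rho$. Therefore
$$\mathrm{KL}_a\le16B^2\rho_a^2a^2E_0K+4\rho_a\sum_QP_0(aS_Q^*\ge\log2).$$

Now sum over the dyadic values of $a$. We have $\sum_a\rho_a^2a^2=\tau\sum_a\rho_a\le\tau/3$, and
$$\sum_a\rho_a1\{aS_Q^*\ge\log2\}\le C\tau(S_Q^*)^2.$$
Doob's inequality gives $E_0(S_Q^*)^2\le16B^2E_0K_Q$. Since $\sum_QK_Q\le K$, the claim follows. ∎

**Proof of Theorem 3.** Fix a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)^d$. Partition $[0,1]^d$ into $M=\delta^{-d}$ cubes of side $\delta$, and let $\phi_Q$ be $\phi$ rescaled to $Q$. For all $|\omega_Q|\le1$, the function $f=a\sum_Q\omega_Q\phi_Q$ belongs to $\Sigma(Ca\delta^{-\beta})$. Choose $\delta\asymp b^{1/\beta}$ so that $f\in\Sigma(L/2)$ whenever $a\le b$. Then $P_f\in\mathcal P$, and $M\asymp(b/r)^p$.

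Let $R$ be a large constant. For each $a\in\mathcal A$ with $(4R)^{1/p}r\le a\le b$, put $\rho_a=R(r/a)^p$. Then $\rho_a\le1/4$ and $\rho_aM\ge cR$. For large $R$, Chebyshev's inequality shows that at least $\rho_aM/2$ cubes are active with probability at least $7/8$. In that case $\int|f|^pd\mu\ge cRr^p$.

Consider the event
$$\mathcal T=\Big\{\int|\hat m-m_0|^pd\mu\le8C_*r^p\Big\}.$$
By (6), $P_0(\mathcal T)\ge7/8$. By (6) and the triangle inequality, $P_f(\mathcal T)\le1/8$ whenever $\int|f|^pd\mu>2^{p+3}C_*r^p$. For large $R$, the mixture thus gives $\mathcal T$ probability at most $1/4$. Pinsker's inequality yields $\mathrm{KL}_a\ge1/2$ at every one of these scales.

By Lemma 5(i), $E_0K\ge cr^{-p}a^{p-2}$ at each scale. The smallest scale proves the theorem for $p<2$, and the largest proves it for $p>2$.

For $p=2$ there are at least $c\log n$ scales. Lemma 5(ii), with $\tau=Rr^2$, gives $c\log n\le Cr^2E_0K$. ∎

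**Proof of Theorem 4.** Use the same bumps at a single height $a$, now with $\delta\asymp a^{1/\beta}$ and $M\asymp a^{-d/\beta}$. Put $\rho=R(r/a)^p$. Let the $\omega_Q$ be independent, equal to $1$ or $-1$ with probability $\rho/2$ each, and equal to $0$ otherwise. We use the two choices
$$a=R^{1/p}r\qquad\text{and}\qquad a=r^{2p\beta/(2p\beta+d)}.$$
For $R$ large and then $n$ large, both give $M^{-1/2}\le\rho\le1$. As before, $P_0(\mathcal T)\ge7/8$, while the mixture gives $\mathcal T$ probability at most $1/4$.

Put $k=\lfloor\kappa\sqrt M/(\rho a^2)\rfloor$ for a small constant $\kappa>0$. For the two choices of $a$, $k$ has the two orders in the theorem. In particular $k\to\infty$ and $k\le n$. Label the sample in its random order, and suppose that $E_0K\le k/(32B)$.

By (C), $P_0(\Delta=0)\ge1/B$. So with probability at least $15/16$, the first $k$ units include at least $k/(2B)$ nonrespondents. Also, $P_0\{K\ge k/(2B)\}\le1/16$. Let $\mathcal T'$ be the event that $\mathcal T$ occurs and all contacts are among the first $k$ units. Its probability is at least $3/4$ under $P_0$ and at most $1/4$ under the mixture.

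The event $\mathcal T'$ is determined by the initial data, the randomization and $Y_1,\dots,Y_k$. The chi-square divergence of the mixture from $P_0$ for these observations is therefore at least $1$.

On the other hand, put $I_Q=E_0[(1-\Delta)\zeta^2\phi_Q^2]\le4B^3/M$, and let $\omega'$ be an independent copy of $\omega$. By (S3),
$$1+\chi^2=E_{\omega,\omega'}\Big(1+a^2\sum_Q\omega_Q\omega_Q'I_Q\Big)^k\le\prod_Q\big[1+\rho^2\{\cosh(ka^2I_Q)-1\}\big].$$
For small $\kappa$ we have $ka^2I_Q\le4B^3\kappa/(\rho\sqrt M)\le1$. Since $\cosh z-1\le z^2$ on $[0,1]$, we obtain $1+\chi^2\le\exp(16B^6\kappa^2)<2$. This is a contradiction, so $E_0K>k/(32B)$. ∎

### S.4. Proof of Theorem 5

Splitting the range of $|m|$ into dyadic intervals shows that (A) and (D) imply

$$\int_{\{m\ne0\}}|m|^ke^{-cm^2/r^2}\le Cr^{k+\alpha},\qquad k=0,1.\tag{S4}$$

Note also that now $b^{1+d/\beta}=r^{1+\alpha}$.

**Part (i).** The event $\Omega_n^c$ is negligible by Lemma 1. By the same lemma and (S4), the expected contribution of the set $\{|m|\le4r\Xi\}$ to the excess risk is at most $Cr^{1+\alpha}$. If no candidate passes, all errors lie in this set.

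Suppose that $u$ is accepted. The remaining errors lie in
$$\mathcal S=\{um\le0,\ |m|>4r\Xi\},$$
which we may assume to be nonempty. Put $f=u-m$ and $A=\sup_{\mathcal S}|f|\le2$.

At a point of $\mathcal S$ we have $|f|=|u|+|m|$ and $|u-m_n|\ge3|f|/4$. The height $a\in\mathcal A$ with $|f|/8<a\le|f|/4$ therefore satisfies $|u|\le8a$ and $|u-m_n|\ge2a$. By (8),

$$\int_{\mathcal S}|m|\le\int_{\mathcal S}|f|\le Cr^{1+\alpha}D^\dagger(1\vee A/b)^{d/\beta}.\tag{S5}$$

We next bound $A$. Put $\Xi^*=\max_Q\Xi_Q$. Suppose that $x_0\in\mathcal S$ has $A_0=|f(x_0)|\ge32(b+r\Xi^*)$. Consider the points $x$ with $L\|x-x_0\|^\beta\le A_0/32$. They form a set of volume at least $cA_0^{d/\beta}$.

On this set, admissibility and $\beta\le1$ give
$$|u(x)-u(x_0)|\le3A_0/32,\qquad|m_n(x)-m(x_0)|\le A_0/16.$$
Take $a\in\mathcal A$ with $A_0/6<a\le A_0/3$. Then $a\ge b$, and both $|u|\le8a$ and $|u-m_n|\ge2a$ hold throughout the set. There $\nu_a=(a/b)a^{-d/\beta}$, so $D^\dagger\ge cA_0/b$. It follows that
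$$A/b\le C(1+D^\dagger+r\Xi^*/b).$$

All moments of $D^\dagger$ are bounded, by Lemma 3(i). So are those of $r\Xi^*/b$, because $\Xi^*$ is a maximum of $h^{-d}$ sub-Gaussian variables and $b/r$ is a positive power of $n$. Taking expectations in (S5) proves (i).

**Part (ii).** Use $\mathcal G$ with $p=1$, and let $C_2$ be as in Lemma 4. Put
$$J=\int\Xi\,1\{|m|\le17C_2r\Xi\}.$$
Given the design, $J$ is a sum of independent contributions from the cubes. Its mean is at most $Cr^\alpha$, by Lemma 1, (S4) and $\mu\{m=0\}=0$.

Set a contribution to zero when $\Xi_Q>\log n$. This does not change $J$ on $\mathcal G$, and it makes each contribution at most $h^d\log n$. Chernoff's bound gives
$$P(\mathcal G\cap\{J>2Cr^\alpha\})\le\exp\{-cr^\alpha/(h^d\log n)\}\le1/n,$$
where the last step uses $\alpha\beta<d$. Since $K\le n$, we may fix a full sample in $\mathcal G$ with $J\le2Cr^\alpha$.

Let $u$ satisfy (S1). If $|u|\le8a$, then either $|m|\le16a$ or $|m|\le2C_2r\Xi$. Thus
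$$\operatorname{vol}\{|u|\le8a\}\le Ca^\alpha+J\le Ca^\alpha,$$
which gives $\int\nu_a\le Cn_a$.

A point contributes to $\bar D(u)$ at height $a$ only if $a<2C_2r\Xi$ and $|u|\le8a$. These imply $|m|\le17C_2r\Xi$. Summing over the dyadic heights gives $\bar D(u)\le Cr^{-\alpha}J\le C$. Lemmas 4 and 3(ii), with $j_0=1$, now prove (ii).

**Part (iii).** Put $L_1=(L\wedge1)/5$ and $c_1=(1\wedge\alpha)L_1/16$. Under $P_0$, let $X$ be uniform, let $m_0(x)=c_1x_1^{1/\alpha}$, where $x_1$ is the first coordinate, and let $\Delta$ be an independent fair coin. By (7), $m_0\in\Sigma(L_1)$. Model (1) holds with $g=0$ and $\gamma^*=0$. The functions $\eta_k$ and $\psi_k$ are affine in $m_0$, with slopes at most $B$ in absolute value, and (C) holds. So $P_0\in\mathcal W_\alpha$ when $C_0$ is large.

*The alternatives.* For $w=2^{-i}$, $i\ge0$, consider the slab $\{w/2<x_1\le w\}$. Let $\delta$ be the power of two in $(w^{1/(\alpha\beta)}/4,\ w^{1/(\alpha\beta)}/2]$. Since $\alpha\beta\le1$, we have $\delta\le w/2$. The slab is therefore tiled by $M=(w/2)\delta^{-d}$ cubes of side $\delta$. Put $a=L_1(\delta/4)^\beta$. Then $a\asymp w^{1/\alpha}$, and $ca\le m_0\le a$ on the slab.

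For a cube $Q$ with centre $z_Q$, define for $x\in Q$
$$t_Q(x)=\|x-z_Q\|-\delta/4,\qquad f_Q=\min\{m_0,\ L_1\operatorname{sgn}(t_Q)|t_Q|^\beta\}-m_0.$$
Then $|f_Q|\le2a$, and $f_Q$ vanishes on the boundary of $Q$. Set $f_Q=0$ outside $Q$, and put $m_\omega=m_0+\sum_Q\omega_Qf_Q$ for $\omega_Q\in\{0,1\}$.

Within each cube, $m_\omega$ has Hölder constant at most $2L_1$. Splitting a segment at the boundaries of the cubes containing its endpoints shows that $m_\omega\in\Sigma(5L_1)\subset\Sigma(L)$. Moreover, since $1/\beta\ge\alpha$,
$$\operatorname{vol}\{|m_\omega|\le t\}\le(t/c_1)^\alpha+Cw\min\{1,(t/a)^{1/\beta}\}\le Ct^\alpha.$$
Thus, for large $C_0$ and $a\le b$, all the corresponding laws (S3) belong to $\mathcal P_\alpha$.

*The cost in one slab.* Consider slabs with $R^{1/(1+\alpha)}r\le a\le b$, where $R$ is a large constant. Activate the cubes independently with probability $\rho=R(r/a)^{1+\alpha}$. Then $\rho M\ge cR(b/a)^{1+d/\beta}\ge cR$. So at least $\rho M/2$ cubes are active with probability at least $7/8$.

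On the central part $\{\|x-z_Q\|\le\delta/8\}$ of an active cube, $m_\omega\le-a/2$ while $m_0\ge ca$. When at least $\rho M/2$ cubes are active, the excess risks of any classifier under $m_0$ and $m_\omega$ therefore add up to at least
$$ca\delta^d\rho M\ge cRr^{1+\alpha}.$$

For large $R$, the event $\{\mathcal E_{P_0}(\hat G)\le8C_*r^{1+\alpha}\}$, where $\hat G$ is the procedure's classifier, has probability at least $7/8$ under $P_0$ and at most $1/4$ under the mixture. Pinsker's inequality and Lemma 5(i) show that the expected number of contacts in this slab, under $P_0$, is at least
$$\frac c{\rho a^2}\ge c\,r^{-1-\alpha}a^{\alpha-1}.$$

The slabs are disjoint, so these bounds add. Their heights satisfy $a\asymp2^{-i/\alpha}$ and run from order $r$ to order $b$. The sum is of order $r^{-2}$ if $\alpha<1$, of order $r^{-2}\log n$ if $\alpha=1$, and of order $r^{-2}(b/r)^{\alpha-1}$ if $\alpha>1$. In each case this is $k_n^{\rm cl}$. ∎
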